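\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sx}{\tilde{\sigma}}
\newcommand{\hx}{\hat{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Analysis of Feature Learning in Neural Networks:\\ One Reference Network and One Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks can use the structure of their inputs to learn features that no small fixed feature map provides. Shi, Wei and Liang (2022) proved this for two-layer networks trained by gradient descent, on data whose label depends on how many class relevant patterns occur in the input. We give a short, self-contained proof of their learning guarantee, for the same data, network, initialization and update rule. We define a reference network that fits the labels exactly, show that two gradient steps land near it, and show that each later step moves closer to it until the loss is small. The only probabilistic tools are the Gaussian tail bound and the Chernoff bound. The argument also gives a stronger theorem: for $k$ relevant patterns and error $\epsilon$, the required width falls from $k^{12}/\epsilon^{3/2}$ to $k^9/\epsilon$, and the conditions involving the dictionary size and the background frequency disappear.
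\end{abstract}

\section{Introduction}

Much of the advantage of neural networks over kernel methods is attributed to feature learning, the adaptation of the hidden neurons to the data. \citet{swl22} studied a model in which this can be proved. An input is a sum of patterns from an unknown dictionary, and its label is a function of the number of class relevant patterns in the sum. Their main theorem states that gradient descent on both layers of a network of polynomial size reaches small error. They contrast it with lower bounds for fixed features and for inputs without structure.

The proof of that theorem takes nineteen lemmas. It estimates the first gradient pattern by pattern using the Berry--Esseen theorem, and makes a second round of estimates for the second gradient. It then matches trained neurons to those of a hand-built network, up to an error. Finally, it combines a regret bound for the second layer with a bound on the drift of the first. This leads to the question: \emph{how much of the training trajectory must be understood to prove that the network learns?}

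We show that it is enough to follow one number, the Euclidean distance from the parameters to a reference network. Its hidden neurons are those that one gradient step would produce from zero input weights, so they have a closed form. We prove three facts. First, these neurons represent the label exactly, with small output weights. Second, two training steps bring the network close to the reference. For this we need nothing about the direction of the first gradient, because the first step only has to erase the random input weights. Third, near the reference, a large loss forces the distance to decrease. The last fact treats both layers together, so there is no separate approximation error or drift to control.

The resulting principle is that \emph{in this model, the guarantee uses the input structure only through the correlation $\E[yx]$}, which points along the sum of the class relevant patterns.

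\section{Related Work}

\mypara{Guarantees for Training Both Layers.}
The model, the theorem and the form of the training schedule are due to \citet{swl22}. They build on \citet{dm20}, who learn sparse parities on inputs correlated with the label, and who already use weight decay to erase the initial weights. The closest later work we know is the framework of \citet{swl23}. It covers many distributions, with ReLU neurons, untrained biases and a different initialization. All three papers estimate a gradient at random weights, approximate prescribed target neurons, and combine online convex optimization with a drift bound. Our proof replaces each of these steps and invokes no result from these papers.

\mypara{Layerwise Training.}
That the gradient at zero input weights is a plain correlation is used by \citet{cm23} and \citet{acl23}. Exact fitting of a function of a count by ReLUs is also standard; see \citet{sss17}, and the triangular interpolation in \citet{cmm25}. We borrow both ideas. Many analyses, including \citet{acl23} and \citet{b26}, freeze the hidden layer while the classifier is trained. Here the input weights start at random, and all parameters are updated at every step.

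\mypara{Distance Arguments.}
Tracking the distance to a comparator is the classical way to analyze subgradient methods and online gradient descent \citep{z03}. For networks in the kernel regime, \citet{cg19} and \citet{jt20} combine it with approximate convexity near the initialization and a bound on the movement of the weights. Lemma~\ref{lem:descent} is a variant of this idea around learned features, in which the distance itself confines the iterates.

\section{Problem Setup}

We use the setting of \citet{swl22}. The dictionary $M\in\mathbb{R}^{d\times D}$ has orthonormal columns $M_j$, called patterns. A set $A\subseteq[D]$ of size $k$ indexes the class relevant ones, and $P\subseteq[k]$ specifies the labeling. A random vector $\phi\in\{0,1\}^D$ determines the count $S$, the label $y$ and the normalized input $x$:
\[
S=\sum_{j\in A}\phi_j,\qquad y=f(S),\qquad x=\frac{M(\phi-\E\phi)}{\sx},\qquad \sx^2=\sum_{j=1}^D\mathrm{Var}(\phi_j)\le\frac D4,
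\]
where $f(j)=+1$ for $j\in P$ and $f(j)=-1$ for the other $j\in\{0,\dots,k\}$. For $\Xi=(d,D,k,\gamma,p_{\rm o})$, the family $\cF_\Xi$ consists of the distributions $\cD$ of $(x,y)$ that satisfy:
\begin{itemize}
\item[\textbf{(A0)}] $\E y=0$.
\item[\textbf{(A1)}] $\mathrm{Cov}(y,\phi_j)=\gamma>0$ for every $j\in A$.
\item[\textbf{(A2)}] Each $\phi_j$ with $j\notin A$ is independent of all other coordinates and has mean $p_{\rm o}\le1/2$.
\end{itemize}

\subsection{Neural Network Learning}

\mypara{Networks.}
Let $\sigma(z)=\min(1,\max(z,0))$. Its smoothing at noise level $s\ge0$ is $\psi_s(z)=\E\,\sigma(z+\xi)$ with $\xi\sim\cN(0,s^2)$, and we put $\psi_s'(z)=\Pr[z+\xi\in(0,1)]$. Write $\hx=(x,1)$, and let $u_i=(w_i,b_i)$ collect the input weights and the bias of neuron $i$. The parameters are $\theta=(a,U)$ with $U=(u_1,\dots,u_{2m})$, and the network is
\[
g_s(x)=\sum_{i=1}^{2m}a_i\,\psi_s(\ip{u_i}{\hx}).
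\]
All norms are Euclidean, with $U$ and $\theta$ viewed as long vectors.

\mypara{Loss Function.}
The hinge loss is $L_s(\theta)=\E\max\{1-yg_s(x),0\}$. We omit the subscript when $s=0$. With $I=\Id[yg_s(x)\le1]$, the gradients are
\begin{equation}\label{eq:grad}
\nabla_{a_i}L_s=-\E\big[yI\,\psi_s(\ip{u_i}{\hx})\big],\qquad
\nabla_{u_i}L_s=-a_i\,\E\big[yI\,\psi_s'(\ip{u_i}{\hx})\,\hx\big].
\end{equation}
These formulas also define the updates at points where $L_s$ is not differentiable.

\mypara{Training Process.}
For $i\in[m]$, draw independently
\[
w_i^{(0)}\sim\cN(0,k^{-2}I_d),\qquad b_i^{(0)}\sim\cN(0,k^{-4}),\qquad a_i^{(0)}\sim\cN(0,\sigma_a^2),\quad\text{where }\sigma_a=\frac{\sx^2}{\gamma k^2},
\]
and set $u_{m+i}^{(0)}=u_i^{(0)}$ and $a_{m+i}^{(0)}=-a_i^{(0)}$. For $t=1,\dots,T$, the update is
\[
\theta^{(t)}=\theta^{(t-1)}-\eta^{(t)}\nabla_\theta\Big(L_{s^{(t)}}+\lambda_a^{(t)}\|a\|^2+\lambda_w^{(t)}\sum_i\|w_i\|^2\Big)\Big|_{\theta=\theta^{(t-1)}}.
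\]
The hyperparameters are $\eta^{(t)},\lambda_a^{(t)},\lambda_w^{(t)},s^{(t)}$ and $T$.

\section{Main Results}

\mypara{Provable Guarantee for Neural Networks.}
Below, $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Let $\delta,\epsilon\in(0,1)$ and $m\ge C\max\{k^9/\epsilon,\ k^2\log(2k/\delta)\}$. With properly set hyperparameters and $T=\lceil Ck^9/\epsilon^2\rceil$, for any $\cD\in\cF_\Xi$, with probability at least $1-\delta$ some $t\in[T]$ satisfies
\[
\Pr[\mathrm{sign}(g^{(t)}(x))\ne y]\le L(\theta^{(t)})\le\epsilon .
\]
\end{theorem}

Theorem~1 of \citet{swl22} reaches this conclusion under the conditions
\[
k=\Omega\big(\log^2(D/(\delta\gamma))\big),\qquad p_{\rm o}=\Omega(k^2/D),\qquad \max\{\Omega(k^{12}/\epsilon^{3/2}),D\}\le m\le\mathrm{poly}(D).
\]
The first gives $\log(2k/\delta)=O(\sqrt k)$, so the third implies our condition on $m$. Thus Theorem~\ref{thm:main} contains their theorem.

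\mypara{Hyperparameters.}
Fix any noise level $s\in[k^{-2},1]$, and put
\[
B=1+\sigma_a\sqrt{2\log(8m/\delta)},\qquad K=\frac{2\sqrt D}{\sx},\qquad \rho=\frac{s}{6mBK}.
\]
Here $B$ will bound the initial output weights, and $\|\hx\|\le1+\sqrt D/\sx\le K$. The schedule is
\begin{equation}\label{eq:schedule}
\begin{array}{c|cccc}
 & \eta^{(t)} & \lambda_a^{(t)} & \lambda_w^{(t)} & s^{(t)}\\ \hline
t=1 & \eta^{(1)}\in(0,\rho/B] & 0 & 1/(2\eta^{(1)}) & s\\
t=2 & 1 & 1/2 & 1/2 & s\\
t>2 & \eta=\epsilon/(2m) & 0 & 0 & 0
\end{array}
\end{equation}
As in the original theorem, it depends on $\cD$ only through $\Xi$ and $\sx$, and $\eta^{(1)}$ need only be polynomially small. Appendix~\ref{app:original} shows that the argument also works with the step sizes and weight decay of the original proof, and recovers its rate.

\section{Proof Sketches}

This section states the three lemmas and explains why they hold. Appendix~\ref{app:proof} proves them and deduces Theorem~\ref{thm:main}.

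\mypara{Overall Intuition.}
Let $\mu=\E S$. Assumptions (A0)--(A2) give
\begin{equation}\label{eq:v}
v:=\E[yx]=\frac{\gamma}{\sx}\sum_{j\in A}M_j,\qquad \E[y\hx]=(v,0),\qquad \ip{v}{x}=\frac{S-\mu}{k^2\sigma_a}.
\end{equation}
In the limit $\eta^{(1)}\to0$, the first step sets every $w_i$ to zero and changes nothing else. Each neuron is then constant in $x$, and the paired neurons cancel. By \eqref{eq:grad}, the second step produces exactly $(0,U^*)$, where
\begin{equation}\label{eq:ref}
u_i^*:=\big(a_i^{(0)}\beta_i\,v,\ b_i^{(0)}\big),\qquad \beta_i:=\psi_s'(b_i^{(0)}).
\end{equation}
We take \eqref{eq:ref} as the definition of the reference neurons.

\mypara{Existence of A Good Network.}
Each reference neuron is a ramp in $S$ with a random threshold. Two ramps whose thresholds lie between $j-1$ and $j$ combine to give $\Id[S\ge j]$ exactly, because $S$ is an integer. The label is a combination of these indicators.

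\begin{lemma}\label{lem:good}
If $m\ge Ck^2\log(2k/\delta)$, then with probability at least $1-\delta/2$ there is $a^*$ with $\|a^*\|^2=O(k^9/m)$ such that the network $\theta^*=(a^*,U^*)$ outputs $y$ on every input. In particular, $L(\theta^*)=0$.
\end{lemma}

\mypara{Feature Emergence in the First Two Gradient Steps.}
Since $\psi_s'$ is Lipschitz, a small positive $\eta^{(1)}$ barely changes the limiting calculation.

\begin{lemma}\label{lem:feature}
If $|a_i^{(0)}|\le B$ for all $i$, then $\|\theta^{(2)}-(0,U^*)\|\le m^{-1/2}$.
\end{lemma}

\mypara{Classifier Learning Stage.}
The loss is convex in $a$, and its dependence on $U$ is scaled by $a$. If both $\|a^*\|$ and the distance to $\theta^*$ are at most $R$, the usual subgradient inequality therefore holds for all of $\theta$, up to an error $3R^2$.

\begin{lemma}\label{lem:descent}
Suppose $L(\theta^*)=0$, $\|a^*\|\le R$ and $\|\theta^{(2)}-\theta^*\|\le R$. Let the steps $t>2$ use any step size $\eta\in(0,1]$, with no noise or weight decay. Then for $T\ge4$,
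\[
\min_{2\le t\le T}L(\theta^{(t)})\le5R^2+\eta m+\frac{R^2}{\eta T}.
\]
\end{lemma}

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

Section~\ref{app:proof} is the entire proof of Theorem~\ref{thm:main}. Section~\ref{app:original} treats the original hyperparameter values and is not needed for that theorem.

\section{Complete Proofs for Provable Guarantees of Neural Networks}\label{app:proof}

\subsection{Some Auxiliary Bounds}

The functions $\psi_s$ and $\psi_s'$ take values in $[0,1]$, and $\psi_s$ is $1$-Lipschitz. Let $\nu$ be the standard normal density. For $s>0$ we have $\psi_s''(z)=\big(\nu(z/s)-\nu((1-z)/s)\big)/s$, so $\psi_s'$ is $(1/s)$-Lipschitz.

Since $\E x=0$ and $\E\|x\|^2=1$, every vector $u$ and every real random variable $r$ satisfy
\begin{equation}\label{eq:moment}
\E\ip{u}{\hx}^2\le\|u\|^2,\qquad \|\E[r\hx]\|\le(\E r^2)^{1/2}.
\end{equation}
The second inequality follows from the first by Cauchy--Schwarz. By \eqref{eq:grad}, for all $\theta$ and $s\ge0$,
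\begin{equation}\label{eq:gradbound}
|\nabla_{a_i}L_s|\le1,\qquad \|\nabla_{u_i}L_s\|\le|a_i|.
\end{equation}

\subsection{Existence of A Good Network}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
For $i\in[m]$, put $\zeta_i=k^2b_i^{(0)}$, $c_i=\beta_ia_i^{(0)}/\sigma_a$ and $\tau_i=\mu-\zeta_i/c_i$. By \eqref{eq:v} and \eqref{eq:ref},
\[
\ip{u_i^*}{\hx}=k^{-2}c_i\,(S-\tau_i).
\]
Consider the $2(k+1)$ disjoint intervals $J_j=(j-1,j-\frac23)$ and $J_j'=(j-\frac13,j)$ for $0\le j\le k$. Say that neuron $i$ \emph{hits} such an interval if $\tau_i$ lies in it and $\frac1{4k}\le c_i\le\frac1{2k}$. In that case $c_i(S-\tau_i)\le\frac{k+1}{2k}\le1$, so the neuron outputs $k^{-2}c_i(S-\tau_i)_+$.

We first count the hits. The pairs $(c_i,\zeta_i)$ are independent, $\zeta_i$ is standard normal, and $c_i\sim\cN(0,\beta_i^2)$ given $\zeta_i$. If $|\zeta_i|\le1$, then $\beta_i$ is the standard normal measure of an interval with length $1/s\ge1$ and left endpoint $-b_i^{(0)}/s\in[-1,1]$. Hence $1\ge\beta_i\ge\int_1^2\nu>1/8$, and the density of $(c_i,\zeta_i)$ is at least $\nu(1)\nu(4)$ on $[0,\frac12]\times[-1,1]$. For each $c_i\in[\frac1{4k},\frac1{2k}]$, hitting a given interval means that $\zeta_i=c_i(\mu-\tau_i)$ lies in a subinterval of $[-1,1]$ of length $c_i/3\ge\frac1{12k}$. So a hit has probability at least
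\[
p:=\frac{\nu(1)\nu(4)}{48k^2}.
\]
By the Chernoff bound, each interval is hit by at least $n=\lceil mp/2\rceil$ neurons, except with total probability at most $2(k+1)e^{-mp/8}\le\delta/2$.

We now build $a^*$. If $i$ hits $J_j$ and $i'$ hits $J_j'$, then for every integer $S$,
\[
\Id[S\ge j]=\frac{(S-\tau_i)_+-(S-\tau_{i'})_+}{\tau_{i'}-\tau_i}.
\]
As $\tau_{i'}-\tau_i\ge1/3$, this is a combination of the two neurons with coefficients of size at most $12k^3$. Average it over $n$ disjoint pairs, and substitute the result into
\[
y=f(0)\,\Id[S\ge0]+\sum_{j=1}^k\big(f(j)-f(j-1)\big)\,\Id[S\ge j].
\]
The resulting $a^*$ has at most $2(k+1)n$ nonzero entries, each of size at most $24k^3/n$. Therefore $\|a^*\|^2=O(k^7/n)=O(k^9/m)$.
\end{proof}

\subsection{Feature Emergence: First Two Gradient Steps}

\begin{proof}[Proof of Lemma~\ref{lem:feature}]
In the first step, the weight decay cancels $w_i^{(0)}$. So \eqref{eq:gradbound} and $\eta^{(1)}\le\rho/B$ give
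\begin{equation}\label{eq:first}
|a_i^{(1)}-a_i^{(0)}|\le\rho,\qquad \|u_i^{(1)}-(0,b_i^{(0)})\|\le\rho .
\end{equation}
Let $z_i=\ip{u_i^{(1)}}{\hx}$. Then $|z_i-b_i^{(0)}|\le K\rho$ on every input, and $\E(z_i-b_i^{(0)})^2\le\rho^2$ by \eqref{eq:moment}. The paired initialization gives $\sum_ia_i^{(0)}\psi_s(b_i^{(0)})=0$, so
\[
|g_s^{(1)}(x)|\le2m(\rho+BK\rho)<1 .
\]
Thus $I=1$ in \eqref{eq:grad}, and the second step is
\[
a_i^{(2)}=\E[y\,\psi_s(z_i)],\qquad u_i^{(2)}=(0,b_i^{(1)})+a_i^{(1)}\,\E[y\,\psi_s'(z_i)\,\hx].
\]
Since $\E y=0$, we may subtract $\psi_s(b_i^{(0)})$ from $\psi_s(z_i)$, which shows $|a_i^{(2)}|\le\rho\le\frac1{2m}$. Since $\E[y\hx]=(v,0)$,
\[
u_i^{(2)}-u_i^*=(0,b_i^{(1)}-b_i^{(0)})+(a_i^{(1)}-a_i^{(0)})\,\E[y\,\psi_s'(z_i)\,\hx]+a_i^{(0)}\,\E\big[y\,(\psi_s'(z_i)-\beta_i)\,\hx\big].
\]
By \eqref{eq:moment} and \eqref{eq:first}, this has norm at most $\rho+\rho+B\rho/s\le\frac1{2m}$. Summing the squares over the $2m$ neurons gives $\|\theta^{(2)}-(0,U^*)\|^2\le1/m$.
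\end{proof}

\subsection{Classifier Learning Stage}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $\theta=(a,U)$ satisfy $\|\theta-\theta^*\|\le R$. The hinge loss and $\sigma$ are $1$-Lipschitz, so \eqref{eq:moment} gives
\[
L(a^*,U)-L(\theta^*)\le\sum_i|a_i^*|\,\|u_i-u_i^*\|\le R^2 .
\]
The vector $\nabla_aL(\theta)$ is a subgradient of the convex function $L(\cdot,U)$. Together with \eqref{eq:gradbound}, this yields
\begin{equation}\label{eq:local}
\ip{\nabla_aL(\theta)}{a-a^*}\ge L(\theta)-L(\theta^*)-R^2,\qquad \|\nabla_UL(\theta)\|\le\|a\|\le2R .
\end{equation}
As $L(\theta^*)=0$, we get $\ip{\nabla L(\theta)}{\theta-\theta^*}\ge L(\theta)-3R^2$. Also $\|\nabla L(\theta)\|^2\le2m+4R^2$. Expanding the square and using $\eta\le1$,
\[
\|\theta-\eta\nabla L(\theta)-\theta^*\|^2\le\|\theta-\theta^*\|^2-2\eta\big(L(\theta)-5R^2-\eta m\big).
\]
Suppose the loss exceeded the claimed bound at all times $2\le t\le T$. By induction, the iterates would stay within $R$ of $\theta^*$, and each step would reduce the squared distance by more than $2R^2/T$. After $T-2\ge T/2$ steps the squared distance would be negative, a contradiction.
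\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By the Gaussian tail bound, $\max_i|a_i^{(0)}|\le B$ except with probability $\delta/4$. So with probability at least $1-3\delta/4$, the conclusions of Lemmas~\ref{lem:good} and~\ref{lem:feature} both hold. Lemma~\ref{lem:descent} then applies with $R=\|a^*\|+m^{-1/2}$, for which $R^2=O(k^9/m)$. With $\eta=\epsilon/(2m)$, it gives
\[
\min_{t\in[T]}L(\theta^{(t)})\le\frac\epsilon2+O\Big(\frac{k^9}{m}+\frac{k^9}{\epsilon T}\Big)\le\epsilon .
\]
A misclassified input has hinge loss at least $1$, so the classification error is at most the loss.
\end{proof}

\section{Provable Guarantees under the Original Hyperparameters}\label{app:original}

The appendix of \citet{swl22} gives the rate $O(k^8/m^{2/3}+k^3T/m^2+k^2m^{2/3}/T)$ for specific step sizes, and allows weight decay in the last stage. We recover this rate without its middle term. The constants in the $\Omega(\cdot)$ conditions are taken sufficiently large.

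\begin{theorem}\label{thm:original}
Suppose $k=\Omega(\log^2(D/(\delta\gamma)))$, $p_{\rm o}=\Omega(k^2/D)$, $\max\{\Omega(k^4),D\}\le m\le\mathrm{poly}(D)$ and $T\ge4k^2$. In the schedule \eqref{eq:schedule}, use instead
\[
s=k^{-3/2},\qquad \eta^{(1)}=\frac{\gamma^2\sx}{km^3},\qquad \eta=\frac{k^2}{Tm^{1/3}},\qquad 0\le\lambda_a^{(t)}=\lambda_w^{(t)}=\lambda\le\frac{k^3}{\sx m^{1/3}}\quad(t>2).
\]
Then for any $\cD\in\cF_\Xi$, with probability at least $1-\delta$,
\[
\min_{t\in[T]}L(\theta^{(t)})=O\Big(\frac{k^8}{m^{2/3}}+\frac{k^2m^{2/3}}{T}\Big).
\]
\end{theorem}

\begin{proof}
The hypotheses give $\sx^2\ge(D-k)p_{\rm o}/2\ge k^2$ and $\log(8m/\delta)=O(\sqrt k)$. Hence $\sigma_a\ge1$ and $B^2=O(\sigma_a^2\sqrt k)$. Two points of Section~\ref{app:proof} need to be checked again.

\emph{The first step.} Lemma~\ref{lem:feature} uses $\eta^{(1)}$ only through \eqref{eq:first}. Since $g_s^{(0)}=0$, the first gradient in $u_i$ is $-a_i^{(0)}G_i$, where $G_i=\E[y\,\psi_s'(\ip{u_i^{(0)}}{\hx})\,\hx]$. By (A2), the covariance of $x$ has operator norm at most $k/\sx^2$, so the first $d$ coordinates of $G_i$ have norm at most $\sqrt k/\sx$.

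Except with probability $2mke^{-k/2}\le\delta/4$, we have $|\ip{w_i^{(0)}}{M_j}|\le k^{-1/2}$ for all $i$ and all $j\in A$. The patterns in $A$ then contribute at most $\sqrt k/\sx$ in absolute value to $\ip{u_i^{(0)}}{\hx}$, and the remainder is independent of $y$. As $\E y=0$, the last coordinate of $G_i$ has size at most $\sqrt k/(s\sx)=k^2/\sx$. Since $Bk^2/\sx\ge1$, both displacements in \eqref{eq:first} are at most
\[
\frac{2\eta^{(1)}Bk^2}{\sx}=\rho\cdot O\Big(\frac{\sx^3\sqrt D}{km^2}\Big)=\rho\cdot O(1/k)\le\rho .
\]

\emph{Weight decay.} We have $\eta\lambda T\le k^4/m^{2/3}$, so $q:=1-2\eta\lambda\in[\frac12,1]$. Let the linear map $Q$ multiply every $a_i$ and $w_i$ by $q$ and fix the biases. Compare the iterates with the decaying reference $\theta_t^*=Q^{t-2}\theta^*$. The difference $\Delta_t=\theta^{(t)}-\theta_t^*$ obeys $\Delta_{t+1}=Q\Delta_t-\eta\nabla L(\theta^{(t)})$. While $\|\Delta_t\|\le R$, the bounds \eqref{eq:local} hold with $\theta_t^*$ in place of $\theta^*$, and so
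\[
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2\eta\Big(q\big(L(\theta^{(t)})-L(\theta_t^*)\big)-5R^2-\eta m\Big).
\]
As in Lemma~\ref{lem:descent}, some $t$ satisfies $L(\theta^{(t)})\le L(\theta_t^*)+2\big(5R^2+\eta m+R^2/(\eta T)\big)$.

The construction in Lemma~\ref{lem:good} has $\sum_i|a_i^*|=O(k^4)$, and each neuron it uses has $|\ip{w_i^*}{x}|=k^{-2}c_i|S-\mu|\le k^{-2}$. Therefore
\[
L(\theta_t^*)\le(1-q^{t-2})\Big(1+k^{-2}\sum_i|a_i^*|\Big)=O(k^2\eta\lambda T)=O(k^6/m^{2/3}).
\]
With $R^2=O(k^9/m)$, the total is $O(k^9/m+k^7/m^{2/3}+k^2m^{2/3}/T)$. This implies the claim because $m\ge k^3$.
\end{proof}

\emph{Remark.} For $T<4k^2$ the rate exceeds $1$ and says nothing. The values of $\eta^{(1)}$ and $s$ above are those of the feature lemma on which the original proof rests. The full statement of the original theorem prints $\eta^{(1)}=\gamma^2\sx^2/(km^3)$ and $s=k^{-2}$ instead. For that pair, the factor multiplying $\rho$ in the first step becomes $O(\sx^4\sqrt D/m^2)$, so our argument covers it when $m=\Omega(D^{5/4})$. We make no claim about that pair at smaller widths. Theorem~\ref{thm:main} is unaffected by this discrepancy.

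\end{document}
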